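# LARGE DIMENSIONAL TRANSFER LEARNING ACROSS AN UNKNOWN UNITARY SENSOR CHANGE: A SHARP FEW-SHOT THRESHOLD FOR WISHART CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study transfer learning between centered complex Gaussian classes when the target sensor differs from the source sensor by an unknown unitary matrix. The class covariances are independent Wishart matrices generated by $\nu$ scatterers, with source–target correlation $\rho$. The learner receives $N$ labeled target samples, spread evenly over a growing number of classes. For $\nu$ proportional to the dimension, we prove an all-or-nothing transition at $\rho^2N=\nu$. Below it, no algorithm asymptotically improves on target-only learning, even with unlimited source data. Above it, a polynomial-time spectral classifier, tuned with the scalar model parameters, has vanishing error, even on classes never seen by the target sensor. The lower bound is non-asymptotic and does not depend on the dimension.

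*Index Terms*— Transfer learning, few-shot classification, phase transitions, random matrix theory, covariance alignment.

## 1. INTRODUCTION

In polarimetric radar (PolSAR) imaging, terrain classes often differ through their covariance matrices only. Doz, Ren, Ovarlez and Couillet [1], building on [2], analyzed kernel LS-SVM transfer learning for such classes. They optimized the training labels against negative transfer, and observed that the quality of the source matters more than its quantity. This raises a more basic question: when can *any* algorithm benefit from the source?

For classes that differ in their means, optimal transfer is studied in [3, 4]. These works, like [1], express source and target in the same coordinates. That assumption fails when the sensor changes. In practice one whitens both domains and estimates the remaining rotation, as in Riemannian Procrustes analysis [5] and its successors [6]. Matching component analysis [7] has guarantees when individual samples are matched across domains. With independent speckle, however, only class labels are shared. To our knowledge, the number of target labels needed in that situation has not been determined.

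We determine it for Wishart classes and a unitary change of sensor. The contributions are:

(i) a finite-sample bound, valid in every dimension, on the benefit that any algorithm can draw from the source;

(ii) a spectral classifier whose error vanishes when $\lim\rho^2N/\nu>1$, provided $\nu$ is proportional to the dimension and the number of classes grows, at any rate;

(iii) in that regime, the resulting exact threshold $N=\nu/\rho^2$, which holds even with one target sample per class.

Several tools are borrowed. Invariant theory is used for statistical lower bounds in [8], and character integrals similar to ours count gauge-invariant states in [9]. Our label function is modeled on the spectral preprocessing used in phase retrieval [10, 11]. Outlying eigenvalues are counted by the polynomial method of Chen, Garza-Vargas, Tropp and van Handel, as developed in [12]. The two main new steps are a dimension inequality that controls all classes at once (Lemma 1), and a form of the polynomial method that is uniform in the number of classes (Lemma 4).

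**Notations:** $(\cdot)^*$ is the conjugate transpose, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\operatorname{tr}$ for the trace of a matrix and $\operatorname{Tr}$ for that of an operator acting on matrices. A *standard* matrix or vector has independent $\mathcal{CN}(0,1)$ entries. $I(\cdot\,;\cdot)$ is mutual information. Constants $C$ may change from line to line and do not depend on the sizes $p,k,n$.

## 2. MODEL AND ASSUMPTIONS

### 2.1. Model

There are $k$ *anchor* classes $1,\dots,k$ and two classes of interest $T_1,T_2$. To each class $a$ we attach independent standard matrices $\mathbf G_a,\mathbf H_a\in\mathbb C^{p\times\nu}$. The columns of $\mathbf G_a$ are the signatures of the $\nu$ scatterers of the class. Its source covariance is
$$\mathbf C_a=\nu^{-1}\mathbf G_a\mathbf G_a^*.$$
A target sample of class $a$ is
$$\mathbf x=\nu^{-1/2}\,\mathbf U\mathbf G_a'\boldsymbol\xi,\qquad \mathbf G_a'=\sqrt\rho\,\mathbf G_a+\sqrt{1-\rho}\,\mathbf H_a. \tag{1}$$
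The speckle $\boldsymbol\xi\in\mathbb C^\nu$ is standard and drawn afresh for each sample. The parameter $\rho\in(0,1]$ measures the quality of the source. The unitary matrix $\mathbf U$ is unknown and common to all classes. An invertible sensor matrix $\mathbf A$ with known $\mathbf A\mathbf A^*$ reduces to this case by whitening.

### 2.2. Problem statement

The learner receives all source covariances $\mathbf C=(\mathbf C_a)_a$, which amounts to unlimited source data. It also receives $n\ge1$ target samples from each anchor class and $n_0$ from each of $T_1,T_2$, where $0\le n_0\le n$. These form matrices $\mathbf X_a$, with
$$N=kn+2n_0$$
columns in total. There are no other target training data.

A new target sample $\mathbf x$ is drawn from $T_1$ or $T_2$ with equal probabilities and must be classified. Errors are averaged over all the randomness, with $\mathbf U$ Haar distributed. Let $P_e^\star$ be the smallest error of any classifier, and $P_e^\circ$ the smallest error of a classifier that ignores the source. In the zero-shot case $n_0=0$, we have $P_e^\circ=1/2$.

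### 2.3. Assumptions and non-trivial regime

The lower bound only needs $n<\nu$. The asymptotic statements use the following regime.

**Assumption A.** The parameter $\rho$ is fixed, $p,k\to\infty$, and
$$p/\nu\to c\in(0,\infty),\qquad \rho^2N/\nu\to\lambda\in(0,\infty).$$

Thus $n=o(p)$, and $n$ may stay bounded, as do the target class sizes in the simulations of [1]. We set $\alpha=\lim N/p=\lambda/(\rho^2c)$.

Let $\langle f\rangle$ be the integral of $f$ against the Marchenko–Pastur law of mean $1$ and variance $c$, which is the limiting spectral law of $\mathbf C_a$. The function $e(u)=\rho(u-1)$ satisfies
$$\langle e\rangle=0,\qquad \alpha\langle e^2\rangle=\lambda,\qquad \alpha\langle e^3\rangle=\lambda\rho c. \tag{2}$$

## 3. ASYMPTOTIC RESULTS

The first result limits every transfer method.

**Theorem 1** (No transfer below the threshold)**.** *Let $p$ and $k$ be arbitrary, let $n<\nu$, and put $M=n+1+\lfloor(\nu-n-1)/\rho^2\rfloor$. If $N<M$, then*
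$$P_e^\circ-6M\sqrt{\frac{n_0+1}{(M-N)^3}}\ \le\ P_e^\star\ \le\ P_e^\circ. \tag{3}$$

Now suppose that $\lambda>1$. Where [1] optimizes scalar labels, we give each target sample of class $a$ the *matrix* label $\ell(\mathbf C_a)$, with
$$\ell(u)=\frac{e(u)}{\lambda+e(u)},\qquad u\ge0.$$
Define a self-adjoint operator on $\mathbb C^{p\times p}$ by
$$\mathcal T(\mathbf B)=\frac1p\sum_{a=1}^k\mathbf X_a\mathbf X_a^*\,\mathbf B\,\ell(\mathbf C_a). \tag{4}$$
Let $\ell_+=\ell((1+\sqrt c)^2)\in(0,1)$ and
$$z(w)=w+\alpha\Big\langle\frac{w\ell}{w-\ell}\Big\rangle\quad(w>\ell_+),\qquad z_*=\inf_{\ell_+<w\le1}z(w).$$
Since $\ell/(1-\ell)=e/\lambda$, equation (2) gives $z(1)=1$ and $z'(1)=1-1/\lambda>0$. Hence $z_*<1$.

Let $\mathbf B_1,\dots,\mathbf B_r$ be orthogonal eigenvectors of $\mathcal T$ for all its eigenvalues above $(1+z_*)/2$, scaled so that $\|\mathbf B_j\|_F^2=p$. Let $\boldsymbol\Delta$ be the traceless part of $\mathbf C_{T_1}-\mathbf C_{T_2}$. We assign $\mathbf x$ to $T_1$ exactly when
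$$g(\mathbf x)=\sum_{j=1}^r\mathbf x^*\mathbf B_j\boldsymbol\Delta\mathbf B_j^*\mathbf x>0. \tag{5}$$
The main cost is one eigendecomposition of size $p^2$.

**Theorem 2** (Perfect transfer above the threshold)**.** *Under Assumption A with $\lambda>1$, and for every $\mathbf U$, the number $r$ is bounded in probability and*
$$\frac1{p^2}\sum_{j=1}^r|\operatorname{tr}\mathbf U^*\mathbf B_j|^2\ \ge\ \frac{\lambda-1}{\lambda+\rho c}-o_P(1). \tag{6}$$
*The error of* (5) *tends to zero. The same holds if each $\mathbf C_a$ is replaced by the sample covariance of $m$ source samples, with $m/p\to\infty$.*

Under Assumption A, $M\sim\nu/\rho^2$ and $n_0=o(\nu)$. The two theorems therefore meet.

**Corollary** (All-or-nothing transition)**.** *Under Assumption A, $P_e^\circ-P_e^\star\to0$ if $\lambda<1$, and $P_e^\star\to0$ if $\lambda>1$. For $n_0=0$, the limiting optimal error thus jumps from $1/2$ to $0$.*

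Halving the quality $\rho$ multiplies the required number of target labels by four, and no quantity of source data can compensate. If $\nu/\rho^2$ is a fraction of $p$ below one, perfect transfer occurs before the target samples even span $\mathbb C^p$.

## 4. PROOFS

Both proofs start from the same representation. Write the speckle matrix of class $a$ in polar form as $\mathbf V_a\boldsymbol\Gamma_a^{1/2}$. The isometry $\mathbf V_a$ is uniform and independent of the Wishart matrix $\boldsymbol\Gamma_a$. Then
$$\mathbf X_a=\mathbf U\mathbf Y_a(\boldsymbol\Gamma_a/\nu)^{1/2},\qquad \mathbf Y_a=\mathbf G_a'\mathbf V_a. \tag{7}$$
The matrix $\mathbf Y_a$ is standard, and $\boldsymbol\Gamma_a$ is independent of $(\mathbf C_a,\mathbf Y_a)$. By unitary invariance, the law of this pair is unchanged if $\mathbf V_a$ is the coordinate embedding, which we assume from now on.

### 4.1. Proof of Theorem 1

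We use three facts about Schur polynomials $s_\mu$ [13, Ch. I].

- **(S1)** If the partition $\mu$ has at most $d$ rows, $s_\mu$ is an irreducible character of the unitary group $\mathrm U(d)$. Otherwise it vanishes on $\mathrm U(d)$. Its value at the identity is $s_\mu(1^d)=\prod_{(i,j)\in\mu}(d+j-i)/\mathrm{hook}(i,j)$.
- **(S2)** For a tuple $\boldsymbol\mu=(\mu^a)_a$, we have $\prod_as_{\mu^a}=\sum_\kappa c^\kappa_{\boldsymbol\mu}s_\kappa$ with nonnegative integer coefficients. The same coefficients satisfy $s_\kappa(1^{\sum n_a})=\sum_{\boldsymbol\mu}c^\kappa_{\boldsymbol\mu}\prod_as_{\mu^a}(1^{n_a})$.
- **(S3)** The trace of $\mathrm{Sym}^d(\mathbf R\otimes\mathbf W)$ is $\sum_{|\mu|=d}s_\mu(\mathbf R)s_\mu(\mathbf W)$.

**Lemma 1.** *Consider any finite number of classes, with $n_a\le n+1$ target samples in class $a$ and $N'=\sum_an_a\le M-2$. Then*
$$I\big(\mathbf C;(\mathbf X_a)_a\big)\le\frac{M^2}{(M-N'-1)^2}.$$

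*Proof.* Let $\mathsf K$ be the operator $f\mapsto\mathbb E[f((\mathbf U\mathbf Y_a)_a)\mid\mathbf C]$ on Gaussian $L^2$ space. Its squared Hilbert–Schmidt norm $Z$ equals $1+\chi^2$, where $\chi^2$ is the divergence between the joint law of $(\mathbf C,(\mathbf U\mathbf Y_a)_a)$ and the product of its marginals. By (7), data processing and Jensen's inequality, the mutual information is at most $\log Z$.

We have $\mathsf K=(\bigotimes_a\mathsf K_a)\mathsf P$, where $\mathsf K_af=\mathbb E[f(\mathbf Y_a)\mid\mathbf C_a]$ and $\mathsf P$ averages over left multiplication by a common Haar matrix $\mathbf R\in\mathrm U(p)$.

*One class.* Given $\mathbf C_a$, the matrix $\mathbf G_a$ is uniform on its orbit under right multiplication by $\mathrm U(\nu)$. A conditionally independent copy $\mathbf Y_a'$ of $\mathbf Y_a$ is therefore obtained by redrawing $\mathbf H_a$ and replacing $\mathbf G_a$ by $\mathbf G_a\mathbf O$, with $\mathbf O$ Haar. Given $\mathbf O$, the two copies are jointly circular Gaussian, and
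$$\mathbb E[\mathbf Y_a'\mid\mathbf Y_a,\mathbf O]=\rho\,\mathbf Y_a\mathbf W,$$
where $\mathbf W$ is the upper-left $n_a\times n_a$ corner of $\mathbf O$.

Hence $\mathsf K_a^*\mathsf K_a$ is an average of Mehler operators. It preserves the finite-dimensional space of complex Hermite polynomials of each bidegree $(d,d')$. By (S3), its composition with the action of $\mathbf R$ has trace
$$\rho^{d+d'}\sum_{|\mu|=d,\ |\mu'|=d'}s_\mu(\mathbf R)\overline{s_{\mu'}(\mathbf R)}\ \mathbb E\big[s_\mu(\mathbf W)\overline{s_{\mu'}(\mathbf W)}\big]$$
on that space.

Only partitions with at most $n_a$ rows contribute. For these, $s_\mu(\mathbf W)$ is the trace of $\mathbf O$, in the representation $\mu$, against a projector of rank $s_\mu(1^{n_a})$. By Schur orthogonality, the expectation equals $\delta_{\mu\mu'}\,s_\mu(1^{n_a})/s_\mu(1^\nu)$.

*All classes.* Multiply over $a$, integrate over $\mathbf R$, and sum the resulting nonnegative traces over all degrees. This gives
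$$Z=\sum_{\boldsymbol\mu}\ \prod_a\frac{\rho^{2|\mu^a|}s_{\mu^a}(1^{n_a})}{s_{\mu^a}(1^\nu)}\int\Big|\prod_as_{\mu^a}(\mathbf R)\Big|^2d\mathbf R.$$
By (S1) and (S2), the integral is at most $\sum_\kappa(c^\kappa_{\boldsymbol\mu})^2$.

Every box $(i,j)$ that occurs has $j-i\ge-n$. The definition of $M$ then gives $\rho^2(M+j-i)\le\nu+j-i$, so that $\rho^{2|\mu|}/s_\mu(1^\nu)\le1/s_\mu(1^M)$.

The key point is that an isotypic component is no larger than the tensor product containing it:
$$c^\kappa_{\boldsymbol\mu}\,s_\kappa(1^M)\le\prod_as_{\mu^a}(1^M).$$
Every $\kappa$ that occurs has at most $N'<M$ rows, so $s_\kappa(1^M)>0$. Apply this inequality to one of the two factors $c^\kappa_{\boldsymbol\mu}$, and (S2) to the other:
$$Z\le\sum_\kappa\frac{1}{s_\kappa(1^M)}\sum_{\boldsymbol\mu}c^\kappa_{\boldsymbol\mu}\prod_as_{\mu^a}(1^{n_a})=\sum_\kappa\frac{s_\kappa(1^{N'})}{s_\kappa(1^M)}.$$

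Put $\gamma_d=\prod_{j=0}^{d-1}\frac{N'+j}{M+j}$. By (S1), the term indexed by $\kappa$ is at most $\prod_i\gamma_{\kappa_i}$. Therefore $Z\le\prod_{d\ge1}(1-\gamma_d)^{-1}$. Gauss's summation formula gives $\sum_{d\ge1}\gamma_d=N'/(M-N'-1)$, and so
$$\log Z\le\frac{\sum_{d\ge1}\gamma_d}{1-\gamma_1}=\frac{MN'}{(M-N')(M-N'-1)}.\qquad\square$$

We now deduce (3). The upper bound is immediate. For the lower bound we may assume $M-N\ge4(n_0+1)$, since it is otherwise negative. For a new sample $\mathbf x$ of class $T_1$, set
$$\iota=I\big(\mathbf x;\ \mathbf C,(\mathbf X_a)_{a\ne T_1}\ \big|\ \mathbf X_{T_1}\big).$$

Add $J=\lfloor(M-N)/(2n_0+2)\rfloor$ auxiliary classes with $n_0+1$ target samples each. Order them after the original classes, and let $\mathbf C^+$ be the enlarged list of covariances. Lemma 1 bounds the mutual information of the enlarged experiment by $16M^2/(M-N)^2$.

Marginally, the $\mathbf X_a$ are independent: they are independent given $\mathbf U$, with laws that do not depend on $\mathbf U$. By the chain rule, the mutual information therefore equals
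$$\sum_aI\big(\mathbf X_a;\ \mathbf C^+,(\mathbf X_b)_{b<a}\big).$$
Each auxiliary class contributes at least $\iota$. Indeed, condition on its first $n_0$ samples, and let it take the place of $T_1$ in the original experiment. Since $J\ge(M-N)/(4n_0+4)$,
$$\iota\le\frac{64(n_0+1)M^2}{(M-N)^3}.$$

Finally, modify the experiment by drawing a test sample of class $T_i$ from its conditional law given $\mathbf X_{T_i}$ alone. The Bayes error of the modified experiment is $P_e^\circ$. The Kullback–Leibler divergence of the true experiment from the modified one is $\iota$. Pinsker's inequality gives $P_e^\star\ge P_e^\circ-\sqrt{\iota/2}$, which implies (3). $\blacksquare$

### 4.2. Proof of Theorem 2

Changing $\mathbf U$ multiplies $\mathbf x$ and all the $\mathbf B_j$ on the left by the same unitary matrix. We may thus take $\mathbf U=\mathbf I_p$.

**Reduction to a polynomial model.** Suppose that $-\delta\mathbf A_a\preceq\mathbf A_a'\preceq\delta\mathbf A_a$, and that the $\mathbf L_a$ are Hermitian contractions. Left and right multiplications commute. Splitting each $\mathbf L_a$ into its positive and negative parts therefore gives
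$$\Big\|\mathbf B\mapsto\sum_a\mathbf A_a'\mathbf B\mathbf L_a\Big\|\le\delta\Big\|\sum_a\mathbf A_a\Big\|. \tag{8}$$
The same inequality holds in the operator models below.

Put $\mathbf S_a=\mathbf Y_a\mathbf Y_a^*/p$. Gaussian norm concentration and a union bound over $k=O(p)$ classes give
$$\Big\|\sum_a\mathbf S_a\Big\|\le C+o_P(1),\quad \max_a\|\mathbf C_a\|\le(1+\sqrt c)^2+o_P(1),\quad \max_a\|\boldsymbol\Gamma_a/\nu-\mathbf I_n\|=o_P(1).$$
Let $\tilde\ell$ be a real polynomial within $\delta$ of $\ell$ on $[0,(1+\sqrt c)^2+1]$, and define
$$\tilde{\mathcal T}(\mathbf B)=\sum_a\mathbf S_a\mathbf B\,\tilde\ell(c\,\mathbf G_a\mathbf G_a^*/p).$$
By (7) and (8), with probability tending to one,
$$\|\mathcal T-\tilde{\mathcal T}\|\le C\delta, \tag{9}$$
where $C$ does not depend on $\delta$. This remains true with sample covariances, whose errors are uniformly $o_P(1)$ in norm.

**Two free models.** Put $s=kn/p$, $b=\nu/p$ and $t=s/k=n/p$. Let $p\to\infty$ with $(k,s,b)$ fixed. The pairs $(\mathbf S_a,c\,\mathbf G_a\mathbf G_a^*/p)$ are independent and unitarily invariant. They converge in distribution to free pairs $(S_a,C_a)$ in a tracial von Neumann algebra $(\mathcal A,\tau)$, and $S_a$ is free Poisson of rate $t$ [14]. For a label function $f$, define
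$$\mathcal T_k^\otimes[f]=\sum_aS_a\otimes f(C_a),\qquad \mathcal T_k^{\rm lr}[f]:\ B\mapsto\sum_aS_aBf(C_a)\ \text{ on }L^2(\mathcal A,\tau).$$
The first operator will describe the bulk of the spectrum. The second will describe the spectral measure at the vector $\mathbf I_p$.

We use Voiculescu's inequality [15]: for free self-adjoint variables $y_1,\dots,y_k$,
$$\Big\|\frac1k\sum_a(y_a-\tau(y_a))\Big\|\le Ck^{-1/2}\max_a\|y_a\|. \tag{10}$$

**Lemma 2.** *Let $h$ be a real polynomial of degree $q\ge1$, and set $\omega=p^{-1}\operatorname{tr}[h(\tilde{\mathcal T})(\mathbf I_p)]$. The quantities*
$$p^{-2}\,\mathbb E\operatorname{Tr}h(\tilde{\mathcal T}),\qquad\mathbb E\,\omega,\qquad\mathbb E\,\omega^2$$
*are polynomials in $(1/p,1/k,s,b)$, even in $1/p$ and of degree $O(q)$ in each variable. At $1/p=0$, they equal respectively $(\tau\otimes\tau)(h(\mathcal T_k^\otimes[\tilde\ell]))$, the number $\tau(h(\mathcal T_k^{\rm lr}[\tilde\ell])1)$, and the square of that number.*

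*Proof.* Split $\mathbf G_a$ into its first $n$ and last $\nu-n$ columns. The operator $\mathbf B\mapsto\mathbf A\mathbf B\mathbf L$ has trace $\operatorname{tr}\mathbf A\operatorname{tr}\mathbf L$. Each quantity is thus a sum, over class indices, of expected products of $V\le2$ normalized traces of words in Gaussian matrices.

In Wick's formula, each pairing defines a closed oriented surface with at most $V$ components. Up to a factor depending only on $\rho$ and $c$, it contributes
$$p^{\chi-2V}\,t^{F_0}(b-t)^{F_1}.$$
Here the Euler characteristic $\chi\le2V$ is even, and $F_0,F_1$ count the index loops of sizes $n$ and $\nu-n$.

Suppose that the term involves $j$ distinct classes. Each of them occurs in a factor $\mathbf S_a$, and a loop of size $n$ stays within one class. Hence $F_0\ge j$. Summing over the choices of these classes turns $t^{F_0}$ into
$$k(k-1)\cdots(k-j+1)\,t^{F_0}=t^{F_0-j}\prod_{i=0}^{j-1}(s-it).$$
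Since $t=s/k$, this is a polynomial in $s$ and $1/k$. All words have length $O(q)$, which bounds the degrees. The values at $1/p=0$ follow by letting $p\to\infty$ with $k$ fixed. $\square$

**Lemma 3.** *The spectral measure of $\mathcal T$ at $\mathbf I_p/\sqrt p$ converges weakly, in probability, to a measure $\mathfrak m$ with $\mathfrak m(\{1\})=(\lambda-1)/(\lambda+\rho c)$.*

*Proof.* Fix $(s,b)=(\alpha,1/c)$. By Lemma 2, $\omega$ converges in probability to $\lim_k\tau(h(\mathcal T_k^{\rm lr}[\tilde\ell])1)$. Let $\delta\to0$ in (8) and (9). It then suffices to find the limit, as $k\to\infty$, of the spectral measure of $\mathcal T_k^{\rm lr}[\ell]$ at the vector $1$.

Let $P_a$ be the support projection of $S_a$. For $t<1$, we have $\tau(P_a)=t$ and $|S_a-P_a|\le3\sqrt t\,P_a$. Take $w$ large and put $f=\ell/(w-\ell)$. Define
$$K_a:\ B\mapsto(P_a-t)\,B\,f(C_a).$$
The following standard identity holds for formal power series in $\zeta$:
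$$\Big(1-\sum_a\frac{\zeta K_a}{1+\zeta K_a}\Big)^{-1}=1+\sum_{d\ge1}\zeta^d\sum_{a_1\ne a_2,\dots,\,a_{d-1}\ne a_d}K_{a_1}\cdots K_{a_d}. \tag{11}$$
To check it, call the right side $Q$, and let $Q_a$ collect the words starting with $a$. Then $Q_a=\zeta K_a(Q-Q_a)$ and $Q=1+\sum_aQ_a$.

With $P_a$ acting on the left and $f_a=f(C_a)$ on the right,
$$\frac{\zeta K_a}{1+\zeta K_a}=P_a\frac{\zeta(1-t)f_a}{1+\zeta(1-t)f_a}-(1-P_a)\frac{\zeta tf_a}{1-\zeta tf_a}.$$
By (8), the sum over $a$ has norm $O(1/w)$, uniformly in large $k$ and in $|\zeta|\le2$. So (11) holds at $\zeta=1$. Since $f/(1+f)=\ell/w$, inequalities (8) and (10) also give, in norm,
$$1-\sum_a\frac{K_a}{1+K_a}=\frac{z(w)-\mathcal T_k^{\rm lr}[\ell]}{w}+O(k^{-1/2}). \tag{12}$$

By freeness, an alternating product of $d$ centered variables is orthogonal to all shorter words. Consequently
$$\tau(K_{a_1}\cdots K_{a_d}1)=\beta^d,\qquad\beta=\tau\big((P_1-t)f(C_1)\big).$$
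The scatterers are exchangeable, so $\mathbb E[\mathbf Y_a\mathbf Y_a^*\mid\mathbf C_a]=n(\mathbf I_p+e(\mathbf C_a))$. Thus $\tau(S_1f(C_1))=t\langle(1+e)f\rangle$, and $k\beta\to\alpha\langle ef\rangle$.

There are $k(k-1)^{d-1}$ words of length $d$ in (11). Summing the series and using (12), the Stieltjes transforms at $z(w)$ converge to
$$\frac1{D(w)},\qquad D(w)=w-\alpha\Big\langle e\,\frac{w\ell}{w-\ell}\Big\rangle.$$
The supports are uniformly bounded. The measures therefore converge to some $\mathfrak m$, with $\int(z(w)-u)^{-1}\,\mathfrak m(du)=1/D(w)$ for large $w$.

For $w\ge1$ we have $z'(w)=1-\alpha\langle\ell^2/(w-\ell)^2\rangle\ge1-1/\lambda$. So $z$ has an analytic inverse near $[1,\infty)$, and the last identity continues meromorphically there. By (2), $D(1)=0$ and $D'(1)=1+\rho c/\lambda$. The Stieltjes transform of $\mathfrak m$ thus has a pole at $z(1)=1$. Its residue $z'(1)/D'(1)$ is the stated mass. $\square$

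**Lemma 4.** *The number $r$ is bounded in probability.*

*Proof.* *The free bulk.* We argue in the manner of Lehner [16]. Realize the $S_a$ on the full Fock space as
$$S_a=t+\sqrt t\,(v_a+v_a^*)+v_av_a^*,$$
where the creation operators $v_a$ satisfy $\sum_av_av_a^*\preceq1$ [14]. Let $L_a=\ell(C_a)$, and let $w>0$ lie above its spectrum. Expanding $A^*A\succeq0$ for
$$A=v_a^*\otimes(w-L_a)^{1/2}-\sqrt t\otimes L_a(w-L_a)^{-1/2}$$
gives
$$S_a\otimes L_a\preceq w\,v_av_a^*\otimes1+t\otimes\frac{wL_a}{w-L_a}.$$
Sum over $a$ and use (10). For each $w>\ell_+$, this yields $\mathcal T_k^\otimes[\ell]\preceq z(w)+o(1)$ as $k\to\infty$ and $(s,b)\to(\alpha,1/c)$.

Put $\eta=(1-z_*)/10$. Fix $\delta$ so small that the bound in (9) is below $\eta$ and that, eventually,
$$\mathcal T_k^\otimes[\tilde\ell]\preceq z_*+2\eta. \tag{13}$$

*An a priori bound.* Fix a compact rectangle $\mathcal R\subset(0,\infty)^2$ around $(\alpha,1/c)$. Fix $k_0$ so that $n<\nu$ whenever $(s,b)\in\mathcal R$ and $k\ge k_0$. All estimates below are uniform over such sizes.

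By (8), $\|\tilde{\mathcal T}\|$ is bounded by a fixed polynomial in
$$\Lambda=p^{-1/2}\max\big\{\|[\mathbf Y_1\cdots\mathbf Y_k]\|,\ \max_a\|\mathbf G_a\|\big\}.$$
Moreover $\mathbb P(\Lambda>C+u)\le Cpe^{-pu^2}$ for $u\ge0$. Integrating this tail gives constants $K,\varepsilon>0$ such that $\|\mathcal T_k^\otimes[\tilde\ell]\|\le K$ and
$$\mathbb E\big[(2\|\tilde{\mathcal T}\|/K)^q\,;\ \|\tilde{\mathcal T}\|>K\big]\le Ce^{-p/2}\qquad(0\le q\le\varepsilon p). \tag{14}$$

Let $h_q(u)$ be the Chebyshev polynomial of the first kind of degree $q$, evaluated at $u/K$. It is bounded by $1$ on $[-K,K]$ and by $(2|u|/K)^q$ elsewhere. Let $\phi_q(1/p,1/k,s,b)=p^{-2}\,\mathbb E\operatorname{Tr}h_q(\tilde{\mathcal T})$, a polynomial by Lemma 2. By (14), $|\phi_q|\le C$ at all admissible integer sizes with $p\ge q/\varepsilon$.

*Interpolation.* Markov's inequality states that $\sup_E|\phi'|\le2d^2\sup_E|\phi|/|E|$ for a polynomial of degree $d$ on an interval $E$. Take $L=C_1q^2$ with a large integer $C_1$. In each variable, the supremum of $|\phi_q|$ on $E$ is then at most twice its supremum on any $|E|/L$-net of $E$. We apply this to the four variables in turn.

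- For $k_0\le k\le L^2$ and $p\ge L^4$, the admissible values of $s$ and $b$ have spacing at most $L^{-2}$. The bound extends to all of $\mathcal R$.
- The points $1/p$ with $p\ge L^4$ form an $L^{-8}$-net of $[0,L^{-4}]$. The bound extends to that interval.
- The points $1/k$ with $L\le k\le L^2$ form an $L^{-2}$-net of $[0,1/L]$. The bound extends to all $k>L^2$.

Hence $|\phi_q(x,1/k,s,b)|\le16C$ for all $x\in[0,L^{-4}]$, $k\ge k_0$ and $(s,b)\in\mathcal R$. Two more applications of Markov's inequality bound $|\partial_x^2\phi_q|$ by $Cq^{20}$. Since $\phi_q$ is even in $x$,
$$\big|\mathbb E\operatorname{Tr}h_q(\tilde{\mathcal T})-p^2(\tau\otimes\tau)\big(h_q(\mathcal T_k^\otimes[\tilde\ell])\big)\big|\le Cq^{20}\qquad(q\le\varepsilon'p^{1/8}) \tag{15}$$
for some $\varepsilon'>0$, uniformly in $k$.

*Counting.* Choose a smooth function $0\le h\le1$ that vanishes below $z_*+2\eta$ and equals $1$ above $z_*+3\eta$. Its Chebyshev coefficients on $[-K,K]$ decay faster than every power. Truncating its expansion at degree $\varepsilon'p^{1/8}$ therefore causes a uniform error $O(p^{-2})$ on $[-K,K]$.

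Sum (15) against these coefficients, and use (14) on the event $\|\tilde{\mathcal T}\|>K$. By (13), $h(\mathcal T_k^\otimes[\tilde\ell])=0$, and we obtain $\mathbb E\operatorname{Tr}h(\tilde{\mathcal T})\le C$. The cutoff defining $r$ is $z_*+5\eta$. By (9) and Weyl's inequality, $r\le\operatorname{Tr}h(\tilde{\mathcal T})$ with probability tending to one. $\square$

**Overlap and classification error.** The left side of (6) is the mass that the spectral measure of $\mathcal T$ at $\mathbf I_p/\sqrt p$ gives to the open half-line above $(1+z_*)/2$. This half-line contains $1$, so (6) follows from Lemma 3.

The anchor data are independent of the classes $T_1,T_2$, and their law is invariant under a common rotation. We may therefore replace each $\mathbf B_j$ by $\tilde{\mathbf B}_j=\mathbf O\mathbf B_j\mathbf O^*$, with one independent Haar matrix $\mathbf O$. Condition on everything except $\mathbf O$ and the speckle of the test sample. In class $T_i$, we then have $\mathbf x\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_i)$ with $\boldsymbol\Sigma_i=\mathbf G_{T_i}'\mathbf G_{T_i}'^*/\nu$.

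With probability tending to one, $\|\boldsymbol\Sigma_i\|$ and $\|\boldsymbol\Delta\|$ are bounded by a constant. Also, in probability,
$$p^{-1}\operatorname{tr}\boldsymbol\Sigma_1\boldsymbol\Delta\to\rho c,\qquad p^{-1}\operatorname{tr}\boldsymbol\Sigma_2\boldsymbol\Delta\to-\rho c.$$
These facts are unchanged when $\boldsymbol\Delta$ is computed from sample covariances.

For any matrix $\mathbf B$ and traceless $\boldsymbol\Delta$,
$$\mathbb E_{\mathbf O}\big[\tilde{\mathbf B}\boldsymbol\Delta\tilde{\mathbf B}^*\big]=\frac{|\operatorname{tr}\mathbf B|^2-\|\mathbf B\|_F^2/p}{p^2-1}\,\boldsymbol\Delta. \tag{16}$$
Indeed, by Schur's lemma the averaged map is scalar on traceless matrices. Its trace is $|\operatorname{tr}\mathbf B|^2$, and its eigenvalue on $\mathbf I_p$ is $\|\mathbf B\|_F^2/p$.

By (6), (16) and Lemma 4, with probability tending to one the conditional mean of $g(\mathbf x)$ has the correct sign and absolute value at least a positive constant times $p$.

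Each summand of $g$ has conditional variance $O(p)$, as its two parts show.

- Given $\mathbf O$, its variance is at most $\|\boldsymbol\Sigma_i\|^2\|\tilde{\mathbf B}_j\boldsymbol\Delta\tilde{\mathbf B}_j^*\|_F^2$. By (16) applied to $\mathbf B_j^*\mathbf B_j$, this has mean at most $C\|\boldsymbol\Delta\|_F^2=O(p)$.
- Its mean given $\mathbf O$ is a $Cp$-Lipschitz function of $\mathbf O$ in Frobenius norm. An $L$-Lipschitz function on $\mathrm U(p)$ has variance at most $CL^2/p$ [17], which here is $O(p)$.

The conditional standard deviation of $g(\mathbf x)$ is thus $O(r\sqrt p)$. Chebyshev's inequality and Lemma 4 show that the error tends to zero. $\blacksquare$

## 5. CONCLUDING REMARKS

For Wishart classes seen through an unknown unitary sensor, and under Assumption A, the value of the source is decided by the single number $\rho^2N/\nu$. Below one, the source is asymptotically useless. Above one, it gives vanishing error in polynomial time. In this model, the precedence of source quality over source quantity observed in [1] becomes an exact law.

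The results do not cover the critical value $\lambda=1$, real-valued data or other covariance laws. For a fixed number of anchor classes, Theorem 1 still applies, but we do not claim that it is sharp. The method has not been tested on PolSAR images.
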